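# Network Identification in Nearly Linear Time for Sparse, Polynomially Conditioned Networks with Positive Diffusive Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharf and Zelazo identify a network of $n$ nonlinear agents from about $n$ steady-state measurements, at the cost of one matrix inversion and with an error bound proportional to the probing amplitude. We show that adaptively chosen inputs avoid both the inversion and the linearization error. We assume positive weights, a sufficiently small amplitude, and a known bound $U\ge n$ on the steady-state Jacobian, its inverse, and the reciprocals of its edge entries. Our randomized algorithm always returns the exact graph, and the weights to relative error $\varepsilon$. Up to factors polylogarithmic in $U/\varepsilon$, it uses $a$ measurements and $an$ operations in expectation, where $a$ is the unknown arboricity of the graph. For algorithms that never err, both bounds are optimal up to such factors. For polynomially bounded $U$, we also give a deterministic algorithm with $n^{2+o(1)}\log(1/\varepsilon)$ operations.

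## I. Introduction

The behavior of a multi-agent network depends on which agents interact and how strongly. In power grids, biological systems and vehicle formations, this information must often be inferred from experiments. A natural experiment is to apply a constant input and record the steady-state it produces [2], [3].

For nonlinear diffusively-coupled networks, Sharf and Zelazo [1] linearize the steady-state equation and invert the measured response matrix. Their main result [1, Theorem 3] uses up to $n+1$ measurements and $O(n^\omega)$ operations, where $\omega$ is the matrix multiplication exponent. Its error bound is proportional to $\sqrt n\,\kappa$, where $\kappa$ is the probing amplitude. They also argue that deterministic algorithms cannot avoid the cost of inverting a positive-definite matrix [1, Theorem 4].

For linear networks, a measurement is a product with the inverse of an unknown matrix, and several results in numerical linear algebra apply. Black-box inversion takes about $n^{3-1/(\omega-1)}$ operations [5]. The spectral method of [4] is fast, but aims at effective resistances rather than the edge set. The closest work is by Jambulapati et al. [6], [7], who recover a $(1+\varepsilon)$-spectral approximation of a Laplacian from its pseudoinverse in $n^2\,\mathrm{poly}(1/\varepsilon)$ time, up to logarithms. Their preconditioner could serve our purposes for dense linear networks, but it costs $n^2$ even for a tree. Musco and Ramesh [8] recover a sparse matrix from a number of products proportional to its degeneracy. They need a known sparsity pattern, and products with the matrix itself.

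In this paper, we steer the *output* of the network to prescribed values and read the weights from the inputs that achieve them. We work under the assumptions of [1], with positive weights, a known conditioning bound $U$, and a small enough amplitude (Definition 1). We call the network *polynomially conditioned* if $U\le n^{O(1)}$. Writing $a$ for the arboricity of the graph, we make three contributions.

i) We give a randomized algorithm that returns the exact graph, and the weights to relative error $\varepsilon$. In expectation, it uses $O(a\log^8U\log(U/\varepsilon))$ measurements and $an\log^{O(1)}U\log(1/\varepsilon)$ operations. The amplitude does not depend on $\varepsilon$. For polynomially conditioned planar or bounded-degree networks, the time is nearly linear.

ii) We show that small measurement errors are tolerated. With exact measurements and known agents, further computation gives the weights exactly, even for nonlinear networks.

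iii) We prove lower bounds that match i) up to polylogarithmic factors, for algorithms that never err. We also identify polynomially conditioned networks deterministically in $n^{2+o(1)}\log(1/\varepsilon)$ operations.

Several ingredients are borrowed. The continuation in Appendix A follows [6], [7]. Peeling low-degree nodes is used in [8], and the bit tests come from group testing [9]. Approximating a graph level by level with well-connected clusters goes back to [10], and weighting each level by the boundary of the previous one appears in [11]. We also use Cauchy hashing [12], and an entropy estimate in the spirit of [13], which we prove with a logarithmic test function.

Sections II and III give the background and the problem. Section IV develops the algorithm, Section V treats measurement errors, and Section VI contains the complexity bounds. Section VII gives an example. The longer proofs are in the appendices.

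*Notation.* The graph is $\mathcal G=(\mathbb V,\mathbb E)$, with $n=|\mathbb V|\ge2$. We write $\mathrm e_i$ for the standard basis vectors, $\mathbf 1_B$ for the indicator of $B\subseteq\mathbb V$, and $\mathbf 1=\mathbf 1_{\mathbb V}$. Norms are Euclidean or spectral, $\|x\|_Z^2=x^\top Zx$, and $\preceq$ is the semidefinite order. Expectation is denoted by $\mathbf E$. As in [1], we count operations on real numbers. Arithmetic, comparison, rounding, drawing a random number and evaluating a known scalar function have unit cost.

## II. Preliminaries

### A. Diffusively-Coupled Networks and Their Steady-States

We consider agents with scalar outputs $y_i$ and exogenous inputs $w_i$:
$$\dot x_i=f_i(x_i)+q_i(x_i)\Big[w_i-\sum_{j\ne i}\nu_{ij}g_{ij}(y_i-y_j)\Big],\qquad y_i=h_i(x_i).$$
Here $\nu_{ij}=\nu_{ji}$ vanishes outside $\mathbb E$, and $g_{ji}(\zeta)=-g_{ij}(-\zeta)$. Let $k_i$ be the steady-state input-output relation of agent $i$. When $k_i^{-1}$ is a function, a constant input $\mathrm w$ and a resulting steady-state output $\mathrm y$ satisfy [1, Proposition 1]
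$$\mathrm w=F(\mathrm y),\qquad F_i(\mathrm y)=k_i^{-1}(\mathrm y_i)+\sum_{j\ne i}\nu_{ij}g_{ij}(\mathrm y_i-\mathrm y_j).\tag{1}$$
A *measurement* consists of applying $\mathrm w$ and recording $\mathrm y$.

### B. Tools from Graph Theory and Complexity Theory

Let $\mathbb E(S)$ be the set of edges inside $S\subseteq\mathbb V$. The *arboricity* of $\mathcal G$ is
$$a=\max_{|S|\ge2}\big\lceil |\mathbb E(S)|/(|S|-1)\big\rceil,\tag{2}$$
with $a=1$ if there are no edges. It is at most $\lceil n/2\rceil$. It is at most $3$ for planar graphs, and it is bounded for graphs of bounded degree.

A *grounded Laplacian* is a positive-definite matrix of the form
$$A=\operatorname{diag}(\gamma)+\sum_{i<j}c_{ij}(\mathrm e_i-\mathrm e_j)(\mathrm e_i-\mathrm e_j)^\top,\qquad \gamma_i,c_{ij}\ge0.\tag{3}$$
We use two published results.

**Fact 1** ([14]). *Let $Z$ be a positive-definite, symmetric, diagonally dominant matrix with $m$ nonzero entries. Given $b$ and $0<\delta\le1/2$, a randomized algorithm finds $x$ with $\|x-Z^{-1}b\|_Z\le\delta\|Z^{-1}b\|_Z$ in expected time $m\log^{O(1)}m\log(1/\delta)$.*

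**Fact 2** ([15]). *Let $L$ be the Laplacian of an $n$-vertex graph with nonnegative integer weights of size $n^{O(1)}$. A deterministic algorithm finds, in time $n^{2+o(1)}$, a Laplacian $\tilde L$ with $n^{1+o(1)}$ nonzero entries and $L\preceq\tilde L\preceq n^{o(1)}L$.*

For a positive vector $d$ and a partition $\mathcal P$ of $\mathbb V$ into clusters, define the symmetric matrix $H_{d,\mathcal P}$ by
$$x^\top H_{d,\mathcal P}\,x=\sum_{C\in\mathcal P}\ \min_{z\in\mathbb R}\sum_{i\in C}d_i(x_i-z)^2.\tag{4}$$
Multiplying by it takes $O(n)$ operations, since only the weighted cluster means are needed.

## III. Motivation and Problem Formulation

The first two assumptions are those of [1]. The third is also used there, for instance in [1, Proposition 3].

**Assumption 1.** Every constant input drives the network to a steady-state, from any initial condition.

**Assumption 2.** The $k_i^{-1}$ and $g_{ij}$ are continuous nondecreasing functions. They are twice differentiable outside a locally finite set, and $g_{ij}'>0$ almost everywhere.

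**Assumption 3.** $\nu_{ij}>0$ for all $\{i,j\}\in\mathbb E$.

These assumptions are in force throughout. Fix an *operating point* $\mathrm w^{(0)}=F(\mathrm y^{(0)})$, obtained from one measurement, and let $\mathcal M=\nabla F(\mathrm y^{(0)})$. The algorithm of [1] needs a small enough detection threshold and amplitude. The next definition makes our corresponding requirements explicit. For a number $U$, set
$$\Lambda=\lceil\log_2U\rceil,\quad K=400\Lambda,\quad R=7\Lambda,\quad t=1536K^3\Lambda,\quad Q=100Rt=O(\Lambda^5).$$
Let $U_0$ be an absolute constant such that $4Q\le U$ whenever $U\ge U_0$. We use this inequality freely to absorb constants and powers of $\Lambda$ into powers of $U$.

**Definition 1.** A pair $U\ge\max\{n,U_0\}$, $\kappa>0$ is *admissible* if:

i) $U^{-1}I\preceq\mathcal M\preceq UI$, and $|\mathcal M_{ij}|\ge U^{-1}$ for every edge;

ii) on the ball $\mathcal B=\{\mathrm y:\|\mathrm y-\mathrm y^{(0)}\|\le2U\kappa\}$, the map $F$ is $\mathcal C^1$ and $\|\nabla F-\mathcal M\|\le U^{-40}$.

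In this case $\mathcal M$ is a grounded Laplacian, by (1).

**Proposition 1.** *If $\mathrm w^{(0)}$ is standard Gaussian, then with probability 1, every large enough $U$ is admissible together with every small enough $\kappa$.*

*Proof.* Take the hyperplanes $\mathrm y_i=z$ and $\mathrm y_i-\mathrm y_j=z$, where $z$ ranges over the exceptional points of Assumption 2. They divide $\mathbb R^n$ into countably many relatively open cells, and the restriction of $F$ to each cell is $\mathcal C^1$. Hence the lower-dimensional cells have null images. In the open cells, the points where some $g'_{ij}$ vanishes form a null set, whose image is null. The critical values there are null by Sard's theorem. So, almost surely, $F$ is $\mathcal C^1$ near $\mathrm y^{(0)}$, the matrix $\mathcal M\succeq0$ is invertible, and its edge entries are nonzero. ∎

**Problem 1.** Given the functions $g_{ij}$, an operating point, an admissible pair and $0<\varepsilon\le1/2$, use measurements to find $\mathcal G$ and numbers $\hat\nu_{ij}$ with $|\hat\nu_{ij}-\nu_{ij}|\le\varepsilon\nu_{ij}$.

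From now on $(U,\kappa)$ is admissible. In particular, $\frac12\mathcal M\preceq\nabla F\preceq2\mathcal M$ on $\mathcal B$, so $F$ is $2U$-Lipschitz there.

**Proposition 2.** *For $\|v\|\le\kappa$, the input $\mathrm w^{(0)}+v$ has a unique steady-state output $\mathrm y^{(0)}+\Phi(v)$, and this output lies in $\mathcal B$. The map $\Phi$ is $\mathcal C^1$, its Jacobian is symmetric, and*
$$\tfrac12\mathcal M^{-1}\preceq\nabla\Phi\preceq2\mathcal M^{-1},\qquad\|\nabla\Phi-\mathcal M^{-1}\|\le2U^{-38}.$$

*Proof.* The map $\mathrm y\mapsto\mathrm y+\mathcal M^{-1}(\mathrm w^{(0)}+v-F(\mathrm y))$ is $\frac14$-Lipschitz on $\mathcal B$ and moves the center by at most $U\kappa$. It therefore has a unique fixed point in $\mathcal B$, which is an interior point. Since $F$ is the gradient of a convex function, the solutions of (1) form a convex set. Thus there is no solution outside $\mathcal B$. The inverse function theorem gives $\nabla\Phi=(\nabla F)^{-1}$, and the bounds follow. ∎

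Consequently, for any $z\neq0$, one measurement gives the vector
$$\frac{\|z\|}{\kappa}\,\Phi\Big(\frac{\kappa z}{\|z\|}\Big),\quad\text{which is within }U^{-37}\|z\|\text{ of }\mathcal M^{-1}z.\tag{5}$$

## IV. An Adaptive Network Identification Algorithm

Suppose that we raise the outputs of a set $B$ by a fixed amount and hold all other outputs in place. The extra input needed outside $B$ then has an exact formula. Set
$$s=\kappa U^{-4},\quad \zeta_{ij}=\mathrm y^{(0)}_i-\mathrm y^{(0)}_j,\quad \sigma_{ij}=\frac{g_{ij}(\zeta_{ij})-g_{ij}(\zeta_{ij}-s)}{s},\quad b_{ij}=\nu_{ij}\sigma_{ij}.$$

**Proposition 3.** *Let $v^B=F(\mathrm y^{(0)}+s\mathbf 1_B)-\mathrm w^{(0)}$. For every $i\notin B$,*
$$-v_i^B/s=\sum_{j\in B}b_{ij}=:b_i(B).$$
*Moreover, $b_{ij}\ge1/(2U)$ for edges, and $b_{ij}=0$ for non-edges.*

*Proof.* In the $i$-th equation of (1), only the terms with $j\in B$ change. The number $b_{ij}$ is the average of $-\partial_jF_i$ along the segment from $\mathrm y^{(0)}$ to $\mathrm y^{(0)}+s\mathrm e_j$. It is therefore within $U^{-40}$ of $|\mathcal M_{ij}|$. ∎

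We find $v^B$ by integral control with a gain matrix $H$. Put $\eta=\varepsilon/(8U^2)$. To *query* $B$, start from $v=0$ and iterate
$$v\leftarrow v+\frac1{2Q}H\big(s\mathbf 1_B-\Phi(v)\big).\tag{6}$$
As soon as $\|\Phi(v)-s\mathbf 1_B\|\le s\eta/(4U)$, return $\hat b_i(B)=-v_i/s$ for all $i\notin B$. The query *fails* if this has not happened after $\lceil32Q\ln(U/\varepsilon)\rceil$ steps, or if an iterate has $\|v\|>\kappa$. Such an iterate is not applied to the network.

**Proposition 4.** *For any $H$, a query that does not fail satisfies $|\hat b_i(B)-b_i(B)|\le\eta$. If $\mathcal M\preceq H\preceq Q\mathcal M$, no query fails.*

*Proof.* At termination, the Lipschitz bound on $F$ gives $\|v-v^B\|\le s\eta/2$. This proves the first claim.

For the second, note that $\|v^B\|\le2U^{3/2}s\le\kappa$, so $\Phi(v^B)=s\mathbf 1_B$. While $\|v\|\le\kappa$, we can write $\Phi(v)-\Phi(v^B)=J(v-v^B)$, where $J$ is an average of Jacobians of $\Phi$. The symmetric matrix $H^{1/2}JH^{1/2}$ has spectrum in $[1/2,2Q]$. Each step thus multiplies $\|v-v^B\|_{H^{-1}}$ by at most $1-1/(4Q)$. The condition number of $H$ is at most $U^3$, so after $m$ steps
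$$\|v-v^B\|\le2U^3s\,e^{-m/(4Q)}.$$
By induction, all iterates satisfy $\|v\|\le4U^3s<\kappa$. Since $\Phi$ is $2U$-Lipschitz, the residual after the last allowed step is at most $4U^4s(\varepsilon/U)^8\le s\eta/(8U)$. ∎

We need a gain of this quality that is cheap to apply, and we need it before any edge is known. A *cluster matrix* is the sum of a positive diagonal matrix and at most $3R$ matrices of the form (4). Multiplying by it takes $O(n\Lambda)$ operations.

**Theorem 1.** *Using $O(\Lambda^9)$ measurements and $n\Lambda^{O(1)}$ expected operations, one can compute a cluster matrix $H$ that satisfies $\mathcal M\preceq H\preceq Q\mathcal M$ with probability at least $1-U^{-2}$.*

Appendix A contains the proof. It remains to choose the queries. Give the nodes distinct labels of $\lceil\log_2n\rceil$ bits. The *halves* of a set $B$ are the subsets $B^{\beta,0}$ and $B^{\beta,1}$ on which bit $\beta$ is $0$ and $1$, respectively. We say that $i\notin B$ *sees* $B$ if $\hat b_i(B)>1/(4U)$.

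---

**Algorithm 1: Adaptive Network Identification**

**Input:** The data of Problem 1. **Output:** A graph $\hat{\mathcal G}$ and weights $\hat\nu_{ij}$.

1. Compute $H$ by Theorem 1. Set $S=\mathbb V$ and $p=1$, and let $\hat{\mathcal G}$ have no edges.
2. While $S\ne\emptyset$, perform the following *round*, starting with no records.
   - (a) Draw $16p\Lambda$ independent sets $B\subseteq S$, including each node independently with probability $1/(2p)$. Query these sets, all their halves, and all halves of $S$.
   - (b) For each drawn $B$ and each $i\in S\setminus B$, check whether $i$ sees exactly one of $B^{\beta,0},B^{\beta,1}$ for every $\beta$. If so, the halves it sees spell the label of a node $j$. Record $j$ for $i$, with $\hat b_{ij}=\hat b_i(B)$, unless it is already recorded.
   - (c) Call $i\in S$ *complete* if every half $T$ of $S$ with $i\notin T$ satisfies
   $$\hat b_i(T)-\sum_{j\in T\text{ recorded for }i}\hat b_{ij}<\frac1{4U}.$$
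   - (d) For each complete $i$ and each $j$ recorded for it, put $\{i,j\}$ in $\hat{\mathcal G}$ with weight $\hat\nu_{ij}=\hat b_{ij}/\sigma_{ij}$.
   - (e) Remove the complete nodes from $S$. If they were fewer than half of $S$, double $p$.
3. Return $\hat{\mathcal G}$ and the weights.

If a query fails or $p\ge8n$, restart from Step 1.

---

The following is our main result.

**Theorem 2.** *Let Assumptions 1–3 hold, let $(U,\kappa)$ be admissible, and let $0<\varepsilon\le1/2$. Algorithm 1 applies only inputs within distance $\kappa$ of $\mathrm w^{(0)}$, and halts with probability 1. Furthermore:*

1. *Its output always satisfies $\hat{\mathcal G}=\mathcal G$, and $|\hat\nu_{ij}-\nu_{ij}|\le\varepsilon\nu_{ij}$ for every edge.*
2. *In expectation, it makes $O(a\log^8U\log(U/\varepsilon))$ measurements and performs $an\log^{O(1)}U\log(1/\varepsilon)$ operations.*

*The algorithm is given neither the arboricity $a$ nor the relations $k_i$.*

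The proof is in Appendix B. Step (c) certifies that no edge at a node was missed, and once $p\ge4a$, a round is likely to certify most remaining nodes. Since (1) is linear in the weights, the error can also be removed altogether.

**Corollary 1.** *Suppose in addition that the functions $k_i^{-1}$ are known. Then the weights can be computed exactly from the measurements made by Algorithm 1 with $\varepsilon=1/2$. With probability at least $1-1/U$, this takes $O(a^3n\log^3U)$ further operations.*

**Remark 1.** Networks of integrators, where $k^{-1}=0$, have steady-states only for inputs summing to zero. Suppose that such a network is connected, has $n\ge3$, and converges for all these inputs. Measure outputs relative to a node $r$. The other $n-1$ equations then have the form (1), with $\nu_{ir}g_{ir}$ in place of $k_i^{-1}$. Given an admissible pair for this reduced system, Theorem 2 identifies all edges not incident to $r$. Three choices of $r$ cover the graph.

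## V. Robustness and Practical Considerations

Steady-states are observed only approximately, because of sensor error and finite waiting time.

**Proposition 5.** *Theorems 1 and 2 remain valid if every measured output, including $\mathrm y^{(0)}$, has an arbitrary error of norm at most $\delta=\kappa\varepsilon U^{-40}$.*

*Proof.* Values of $\Phi$ now have error at most $2\delta$. Estimate (5) still holds, because $2U^{-38}+2\delta/\kappa\le U^{-37}$. The proof of Theorem 1 uses measurements only through (5).

Each step of (6) is perturbed by at most $U\delta$ when $H\preceq Q\mathcal M$. In the proof of Proposition 4, this adds at most $4QU^{5/2}\delta\le U^4\delta$ to $\|v-v^B\|$. It adds at most $U^6\delta\le s\eta/(8U)$ to the measured residual. So no query fails when $\mathcal M\preceq H\preceq Q\mathcal M$. For any $H$, an accepted iterate has true residual at most $s\eta/(2U)$, which still gives error at most $\eta$.

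Finally, $\zeta_{ij}$ has error at most $2\delta$, so $\nu_{ij}\sigma_{ij}$ changes by at most $8U\delta/s$. This is a relative change below $\varepsilon/4$. The relative error of $\hat b_{ij}$ is at most $2U\eta\le\varepsilon/4$, so that of the quotient is at most $\varepsilon$. ∎

As in [1], the operation count excludes waiting time. Under exponential convergence, the wait per measurement grows like $\log(1/\delta)$.

Our bounds are asymptotic. The constants and exponents have not been optimized, and they are too large for direct implementation. For dense graphs, the algorithm saves computation but may use a polylogarithmic factor more measurements than [1]. Unlike the operation count of [1], ours depends on $U$.

## VI. Complexity Bounds for Network Identification

We first show that the arboricity is needed for every individual network. The proof is a dimension count, as in [8, Lemma 7].

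**Theorem 3.** *Consider a network satisfying Assumptions 1–3, and any collection of fewer than $a$ of its steady-state pairs. If $\mathbb E\ne\emptyset$, there are two positive weight vectors on $\mathcal G$ that satisfy (1) at all these pairs and differ by a factor of $3$ on some edge. Both lie between $\nu/2$ and $3\nu/2$.*

*Proof.* By (2), some $S$ has $|\mathbb E(S)|>(a-1)(|S|-1)$. Changing the weights by $\Delta\in\mathbb R^{\mathbb E(S)}$ changes $F(\mathrm y)$ by a vector that is linear in $\Delta$, is supported on $S$, and sums to zero. Each pair therefore imposes at most $|S|-1$ linear conditions on $\Delta$, and some $\Delta\ne0$ satisfies all of them. Scale it so that $\max_e|\Delta_e|/\nu_e=1/2$, and take $\nu\pm\Delta$. ∎

No estimate has relative error below $1/2$ for both vectors. Hence an algorithm that never errs on this range of weights needs $a$ steady-state measurements to reach such an error, even if it knows $\mathcal G$. Also, for $a\le n/2$, the graph $K_{a,n-a}$ has arboricity at most $a$ and at least $an/2$ weights to report. Thus, up to factors polylogarithmic in $U/\varepsilon$, Theorem 2 is optimal in measurements for every graph, and optimal in operations in the worst case for every $a$.

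We now turn to deterministic algorithms.

**Theorem 4.** *Under Assumptions 1–3, if $U\le n^{O(1)}$, then Problem 1 can be solved deterministically with $n^{1+o(1)}\log(1/\varepsilon)$ measurements and $n^{2+o(1)}\log(1/\varepsilon)$ operations. The errors of Proposition 5 are allowed.*

The proof is in Appendix C. The lower bound stated in [1, Theorem 4] is $\Omega(n^{\omega_1})$, where $\omega_1$ is the exponent of positive-definite matrix inversion. Unless $\omega_1=2$, it cannot hold for polynomially conditioned networks measured with this accuracy. The argument in [1] disregards further measurements once the data determine the matrix. Such measurements add no information, but they save computation, because each supplies a dense matrix-vector product for $O(n)$ operations. We make no claim about networks with unbounded conditioning.

## VII. An Example

Consider the nonlinear network
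$$\dot y_i=-y_i+w_i-\sum_{j\ne i}\nu_{ij}g(y_i-y_j),\qquad g(\zeta)=\zeta+\tanh\zeta,$$
on an unknown planar graph, with edge weights in $[n^{-c},n^c]$ for a constant $c$. We have $1\le g'\le2$ and $|g''|\le1$. Hence $I\preceq\nabla F\preceq3n^{c+1}I$, and $\nabla F$ is $2n^{c+1}$-Lipschitz. The pair $U=\max\{U_0,3n^{c+1}\}$, $\kappa=U^{-43}$ is therefore admissible at every operating point.

For $\varepsilon\ge n^{-O(1)}$, Algorithm 1 uses $\log^{O(1)}n$ measurements and $n\log^{O(1)}n$ operations in expectation, compared with $n+1$ and $O(n^\omega)$ in [1]. The dynamics are the gradient flow of a $1$-strongly convex function, so the expected total waiting time is also polylogarithmic.

## VIII. Conclusion

Steering the outputs replaces the matrix inversion in steady-state identification, and removes the linearization error. For polynomially conditioned networks with positive weights, the cost of identification is determined by the arboricity, up to polylogarithmic factors. We leave open the case of signed weights, and the case in which only some agents can be actuated.

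## Appendix A: Proof of Theorem 1

We approximate $(\mathcal M^{-1}+\lambda I)^{-1}$ for decreasing values of $\lambda$. Each halving of $\lambda$ loses a factor of two in quality, which Algorithm 2 below restores.

**Lemma 1.** *Let $Z$ be a grounded Laplacian, let $D$ be a positive diagonal matrix, and put $P=(D+Z)^{-1}D$. Then $P$ has nonnegative entries, its row sums are at most $1$, and*
$$D-DP=(D^{-1}+Z^{-1})^{-1}\preceq Z.$$
*Moreover, $D-DP$ is a grounded Laplacian.*

*Proof.* The matrix $D+Z$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence $P\ge0$ and $\mathbf 1-P\mathbf 1=(D+Z)^{-1}Z\mathbf 1\ge0$, entrywise. Next, $D-DP=D(D+Z)^{-1}Z$, whose inverse is $D^{-1}+Z^{-1}$. Thus $D-DP$ is positive definite, with nonpositive off-diagonal entries and nonnegative row sums. ∎

Fix $0\le\lambda\le U$ and let $A=(\mathcal M^{-1}+\lambda I)^{-1}$. Its spectrum lies in $[1/(2U),U]$. It is a grounded Laplacian: for $\lambda>0$, apply Lemma 1 with $D=I$ and $Z=\lambda\mathcal M$. Write $A$ in the form (3).

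Let $\tau=U^{-6}$. For $d\in[\tau,U]^n$, define
$$D=\operatorname{diag}(d),\qquad P=(D+tA)^{-1}D,\qquad\rho_{ij}=\sum_{l=1}^n|P_{il}-P_{jl}|.$$

**Lemma 2.** *Suppose a cluster matrix $H$ with $A\preceq H\preceq2QA$ is known. For any $v$, the vectors $Av$ and $Pv$ can be computed with error at most $U^{-11}\|v\|$, using $O(Q\Lambda)$ measurements and $n\Lambda^{O(1)}$ expected operations. The computation of $Av$ is deterministic, and uses $H$ only through $O(Q\Lambda)$ products.*

*Proof.* For $Z\succ0$, write
$$Z'=(D^{-1}+(tZ)^{-1})^{-1}=D-D(D+tZ)^{-1}D.$$
Since $P=I-D^{-1}A'$, it suffices to compute $Xv$ within $U^{-17}\|v\|$ in the two cases $(X,Y)=(A,H)$ and $(X,Y)=(A',H')$. In both, $X\preceq Y\preceq2QX$, and the spectra of $X$ and $Y$ lie in $[U^{-7},U^2]$.

Let $\theta=U^{-37}$. By (5), one measurement gives $X^{-1}z$ within $\theta\|z\|$. We claim that $Yz$ can be computed to the same accuracy. This is immediate for $Y=H$.

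For $Y=H'$, we must solve a system in the cluster matrix $D+tH$. Replace each minimization variable in (4) by a new vertex, joined to the members of its cluster. This gives a grounded Laplacian with $O(n\Lambda)$ nonzero entries, whose Schur complement onto $\mathbb V$ is $D+tH$. Apply Fact 1 to it, with right-hand side $Dz$ extended by zeros and accuracy $\theta U^{-8}$. Restricting to $\mathbb V$ preserves the energy norm of the solution and does not increase that of the error. Since $D+tH\succeq U^{-6}I$ and $\|D\|\le U$, the resulting error in $H'z$ is at most $\theta\|z\|$.

Starting from $z=0$, perform $100Q\Lambda$ steps of
$$z\leftarrow z+(2Q)^{-1}Y(v-X^{-1}z)$$
with these approximate products. The error $r=z-Xv$ evolves as
$$r^+=\big(I-(2Q)^{-1}YX^{-1}\big)r+f,\qquad\|f\|\le\theta U^8(\|r\|+\|v\|).$$
The bound on $f$ follows from $\|z\|\le\|r\|+U^2\|v\|$ and $\|v-X^{-1}z\|\le U^7\|r\|$.

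Let $|r|=\|r\|_{Y^{-1}}$, so that $U^{-1}\|r\|\le|r|\le U^4\|r\|$. The spectrum of $Y^{1/2}X^{-1}Y^{1/2}$ lies in $[1,2Q]$. Therefore
$$|r^+|\le\Big(1-\frac1{2Q}\Big)|r|+U^{-24}(|r|+\|v\|)\le\Big(1-\frac1{4Q}\Big)|r|+U^{-24}\|v\|.$$
Initially $|r|\le U^6\|v\|$. At the end, $|r|\le(U^{-19}+U^{-23})\|v\|$, and so $\|r\|\le U^{-17}\|v\|$. ∎

The next lemma shows that most of the weight of $A$ joins nodes with similar rows of $P$, and that such nodes can safely be clustered.

**Lemma 3.**

i) *$\sum_{i<j}c_{ij}\rho_{ij}^2\le(3\Lambda/t)\sum_id_i$.*

ii) *If $\rho_{ij}\le1/2$ whenever $i$ and $j$ share a cluster of $\mathcal P$, then $H_{d,\mathcal P}\preceq16tA$.*

*Proof.* i) Fix $l$ and let $u=P\mathrm e_l\in[0,1]^n$, so that $(D+tA)u=d_l\mathrm e_l$. Take the inner product with the vector $\psi$ given by $\psi_i=\ln(1+nu_i)\in[0,\Lambda]$. The terms from $D$ and $\operatorname{diag}(\gamma)$ are nonnegative. With the mean value theorem, this gives
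$$\frac{\Lambda d_l}{t}\ge\sum_{i<j}c_{ij}(u_i-u_j)(\psi_i-\psi_j)\ge\sum_{i<j}c_{ij}\frac{(P_{il}-P_{jl})^2}{P_{il}+P_{jl}+1/n}.$$
Now sum over $l$. For each pair, the denominators add up to at most $3$. By the Cauchy–Schwarz inequality, the fractions add up to at least $\rho_{ij}^2/3$.

ii) Fix $x\in\mathbb R^n$. Put $x_0=0$, $P_{i0}=1-\sum_{l\ge1}P_{il}$, and $\phi_i=\sum_{l=0}^nP_{il}(x_i-x_l)^2$. If $i$ and $j$ share a cluster, then $\sum_{l=0}^n\min\{P_{il},P_{jl}\}\ge1-\rho_{ij}\ge1/2$. Hence
$$(x_i-x_j)^2\le4\sum_{l=0}^n\min\{P_{il},P_{jl}\}\big[(x_i-x_l)^2+(x_j-x_l)^2\big]\le4(\phi_i+\phi_j).$$
In each cluster, take $z=x_j$ in (4), where $j$ minimizes $\phi_j$ over the cluster. This gives $x^\top H_{d,\mathcal P}x\le8\sum_id_i\phi_i$. Since $DP$ is symmetric,
$$x^\top(D-DP)x=\frac12\sum_{i,l\ge1}d_iP_{il}(x_i-x_l)^2+\sum_id_iP_{i0}x_i^2\ge\frac12\sum_id_i\phi_i.$$
Finally, $D-DP\preceq tA$ by Lemma 1. ∎

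In the following procedure, all products with $A$ and $P$ are computed by Lemma 2, and all random choices are independent.

---

**Algorithm 2: Restoring the Gain**

**Input:** A cluster matrix $H$ with $A\preceq H\preceq2QA$. **Output:** A cluster matrix $H^+$.

1. Set $d^0=U\mathbf 1$. For $\ell=0,\dots,R-1$, let $P$ correspond to $d^\ell$, and do the following.
   - (a) Build three partitions $\mathcal P^{\ell,1},\mathcal P^{\ell,2},\mathcal P^{\ell,3}$. Each groups the nodes that agree on $K$ fresh hashes. A hash is $i\mapsto\lfloor(P\xi)_i+\vartheta\rfloor$, where $\xi$ has independent standard Cauchy entries and $\vartheta$ is uniform on $[0,1)$.
   - (b) Repeat the following $K$ times. Give every cluster of each partition a random bit, so that each node receives a color in $\{0,1\}^3$. Compute $A\mathbf 1_B$ for the eight color classes $B$. For each $i$, note $-(A\mathbf 1_B)_i$ for the class $B$ whose color differs from that of $i$ in all three bits.
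   - (c) Let $\hat\mu_i$ be the average of the $K$ values noted for $i$. Set $d_i^{\ell+1}=\min\{U,\,16\max\{\hat\mu_i,0\}+\tau\}$.
2. Compute $A\mathbf 1$ and set $\hat\gamma_i=\max\{(A\mathbf 1)_i,0\}+\tau$. Return
$$H^+=\operatorname{diag}(\hat\gamma+2d^R)+2\sum_{\ell<R}\sum_{r=1}^3H_{d^\ell,\mathcal P^{\ell,r}}.$$

---

**Lemma 4.** *With probability at least $1-3U^{-3}$, we have $A\preceq H^+\preceq QA$.*

*Proof.* **Exact hashes.** For each hash, $\|\xi\|\le U^6$ except with probability $U^{-4}$. In that case the computed $P\xi$ has error at most $U^{-5}$. A hash value can then be wrong only if the exact $(P\xi)_i+\vartheta$ is within $U^{-5}$ of an integer. For each $i$, this has probability $2U^{-5}$. So, except with probability $9KRU^{-4}\le U^{-3}$, the run coincides with one that uses exact hashes. We analyze the latter run. Its other products still have errors, each at most $U^{-10}\le\tau/16$.

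**Clusters.** Condition on the history before level $\ell$. The difference $(P\xi)_i-(P\xi)_j$ is distributed as $\rho_{ij}\chi$, where $\chi$ is standard Cauchy. One hash thus separates $i$ and $j$ with probability $\mathbf E\min\{1,\rho_{ij}|\chi|\}$. This is at most
$$\rho_{ij}^{2/3}\,\mathbf E|\chi|^{2/3}=2\rho_{ij}^{2/3}.\tag{7}$$
If $\rho_{ij}>1/2$, it is at least $\frac12\Pr(|\chi|\ge1)=1/4$. Such a pair shares a cluster of a given partition with probability at most $(3/4)^K\le U^{-6}$.

**Degrees.** Let $E_0$ be the set of all pairs, and let $E_{\ell+1}$ be the set of pairs separated by all three partitions of level $\ell$. Put $\deg_\ell(i)=\sum_{j:\{i,j\}\in E_\ell}c_{ij}$, which is at most $A_{ii}\le U$.

In Step (b), the exact value for $i$ is the total weight between $i$ and the nodes of the opposite color. Only pairs in $E_{\ell+1}$ can have opposite colors. Hence we always have
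$$d_i^{\ell+1}\le16\deg_{\ell+1}(i)+2\tau.\tag{8}$$
A pair in $E_{\ell+1}$ has opposite colors with probability $1/8$ in each repetition. By the Chernoff bound, this occurs at least $K/16$ times, except with probability $e^{-K/64}\le U^{-6}$.

Take a union bound over pairs and levels. Except with probability $4Rn^2U^{-6}\le U^{-3}$, Lemma 3 ii) applies to every partition, and
$$d_i^\ell\ge\deg_\ell(i)\quad\text{for all }i\text{ and all }\ell\le R.\tag{9}$$

**Decay.** Let $\Sigma_\ell=\sum_id_i^\ell$. By (7) and the independence of the three partitions, a pair belongs to $E_{\ell+1}$ with conditional probability at most $8K^3\rho_{ij}^2$. By (8) and Lemma 3 i),
$$\mathbf E\,\Sigma_{\ell+1}\le32\cdot8K^3\cdot\frac{3\Lambda}{t}\,\mathbf E\,\Sigma_\ell+2n\tau=\tfrac12\mathbf E\,\Sigma_\ell+2n\tau.$$
Thus $\mathbf E\,\Sigma_R\le2^{-R}nU+4n\tau\le5U^{-5}$. By Markov's inequality, $\Sigma_R\le1/U$ except with probability $U^{-3}$.

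**Comparison.** Assume that none of the three exceptional events occurs. A pair outside $E_R$ belongs to $E_\ell\setminus E_{\ell+1}$ for some $\ell<R$. Assign it to a partition $\mathcal P^{\ell,r}$ that does not separate it. If $z$ is the $d^\ell$-weighted mean of $x$ on the cluster containing the pair, then
$$(x_i-x_j)^2\le2(x_i-z)^2+2(x_j-z)^2.$$
By (9), the pairs assigned to $\mathcal P^{\ell,r}$ contribute at most $2H_{d^\ell,\mathcal P^{\ell,r}}$ to (3). Likewise, the pairs in $E_R$ contribute at most $2\operatorname{diag}(d^R)$. Since $A\mathbf 1=\gamma$, we have $\gamma_i\le\hat\gamma_i\le\gamma_i+2\tau$. Together these give $A\preceq H^+$.

In the other direction, Lemma 3 ii) and $I\preceq2UA$ give
$$H^+\preceq A+(2\tau+2/U)I+96RtA\preceq(9+96Rt)A\preceq QA.\qquad∎$$

*Proof of Theorem 1.* Let $\lambda_m=2^{-m}U$ for $0\le m\le2\Lambda$, and let $\lambda_{2\Lambda+1}=0$. Put $A_m=(\mathcal M^{-1}+\lambda_mI)^{-1}$. Then
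$$A_m\preceq A_{m+1}\preceq2A_m.\tag{10}$$
For the last step, this uses $\lambda_{2\Lambda}I\preceq U^{-1}I\preceq\mathcal M^{-1}$.

The matrix $H_0=U^{-1}I$ satisfies $A_0\preceq H_0\preceq2A_0$. If $A_m\preceq H_m\preceq QA_m$, then by (10), $2H_m$ is a valid input to Algorithm 2 for $A=A_{m+1}$. Let $H_{m+1}$ be the output. By Lemma 4, all steps succeed except with probability $3(2\Lambda+1)U^{-3}\le U^{-2}$. The last matrix is then the required $H$, since $A_{2\Lambda+1}=\mathcal M$.

There are $O(\Lambda KR)$ calls to Lemma 2, and hence $O(\Lambda^2KRQ)=O(\Lambda^9)$ measurements. The partitions are formed by sorting, so the expected number of operations is $n\Lambda^{O(1)}$. These costs hold even after an unsuccessful step, because all iteration counts are fixed and every output is a cluster matrix. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The inputs used in (5) and (6) are within $\kappa$ of $\mathrm w^{(0)}$ by construction.

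**Correctness.** Consider an attempt that reaches Step 3. None of its queries failed. By Propositions 3 and 4, a node outside a queried set sees that set if and only if it has a neighbor there. Distinct nodes differ in some bit. Hence the test in Step (b) passes exactly when $i$ has a single neighbor $j$ in $B$, and it identifies $j$. In that case $|\hat b_{ij}-b_{ij}|\le\eta$, and so
$$|\hat\nu_{ij}-\nu_{ij}|/\nu_{ij}\le2U\eta\le\varepsilon/4.$$

The expression in Step (c) has at most $n$ terms. It is therefore within $n\eta\le1/(8U)$ of the sum of $b_{ij}$ over the unrecorded neighbors $j\in T$. That sum is either zero or at least $1/(2U)$. Every $j\in S\setminus\{i\}$ lies in some half of $S$ that excludes $i$. Thus $i$ is complete exactly when all its neighbors in $S$ have been recorded. Each edge is reported in the first round that removes one of its ends, so $\hat{\mathcal G}=\mathcal G$.

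**Cost.** Every round either removes at least half of $S$ or doubles $p$. An attempt therefore has at most $2\Lambda+5$ rounds. A round makes $O(p\Lambda^2)$ queries, and needs $np\Lambda^{O(1)}$ operations to process the answers.

Suppose $i\in S$ has at most $p$ neighbors in $S$, and let $j$ be one of them. A drawn set contains $j$, and excludes $i$ and its other neighbors, with probability at least
$$\frac1{2p}\Big(1-\frac1{2p}\Big)^p\ge\frac1{4p}.$$
The probability that no drawn set does so is at most $e^{-4\Lambda}\le U^{-4}$. Call a round *good* if every such pair $(i,j)$ is isolated in this way. Conditionally on the past, a round is good with probability at least $1-U^{-2}$.

By (2), fewer than half the nodes of $S$ have more than $4a$ neighbors in $S$. So a good round with $p\ge4a$ does not double $p$. With probability at least $1-(2\Lambda+6)U^{-2}\ge1-1/U$, the construction of Theorem 1 succeeds and all rounds are good. In that event no query fails, $p<8a$ throughout, and the attempt finishes after $O(a\Lambda^3)$ queries.

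Every attempt makes $O(n\Lambda^3)$ queries at most. Since $n/U\le1$, the expected number per attempt is $O(a\Lambda^3)$. These bounds hold conditionally on earlier attempts, so restarts at most double the expected cost. A query takes $O(Q\log(U/\varepsilon))$ measurements, each followed by $O(n\Lambda)$ operations. Adding the cost of Theorem 1 gives the stated bounds. ∎

*Proof of Corollary 1.* Process the nodes in order of removal. Let $N$ be the set of neighbors of $i$ that were in $S$ at the start of the round removing $i$. By induction, the weights of all other edges at $i$ are known exactly.

For each $j\in N$, the query $B_j$ that recorded $j$ ended with an exact steady-state pair. Its output is $\mathrm y^{(0)}+z^j$, where $\|z^j-s\mathbf 1_{B_j}\|\le s\eta/(4U)$. Subtract the $i$-th equation of (1) at this pair from the same equation at the operating point. This gives the value of $\sum_{l\in N}Z_{jl}\nu_{il}$, with the known coefficients
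$$Z_{jl}=\big[g_{il}(\zeta_{il})-g_{il}(\zeta_{il}+z_i^j-z_l^j)\big]/s.$$
We have $i\notin B_j$ and $B_j\cap N=\{j\}$, and $|\partial_lF_i|\le2U$ on $\mathcal B$. Hence $Z_{jl}\nu_{il}$ is within $\eta$ of $b_{ij}$ if $l=j$, and within $\eta$ of zero otherwise. Since $n\eta<1/(2U)$, the matrix $(Z_{jl}\nu_{il})$ is strictly diagonally dominant. So $Z$ is invertible, and Gaussian elimination gives the weights.

Node $i$ costs $O(1+|N|^3+|N|\deg i)$ operations, where $\deg i$ is its degree in $\mathcal G$. Each drawn set records at most one neighbor of $i$, so $|N|\le16p\Lambda$. With probability at least $1-1/U$, we have $p<8a$ throughout. Summing over $i$ and using $|\mathbb E|\le an$ gives the bound. ∎

## Appendix C: Proof of Theorem 4

Consider the proofs of Proposition 4, of its noisy version in Proposition 5, and of the claim about $Av$ in Lemma 2. They use $H$ only through its spectral bounds and through products with it. They use $Q$ only through $1\le Q\le U/4$. We may therefore take $Q=n^{o(1)}$ to be twice the approximation factor in Fact 2, for weights up to $2U^7$. This satisfies $Q\le U/4$ for large $n$.

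Follow the chain (10), replacing Algorithm 2 by the following step. Given a matrix $H$ with $n^{1+o(1)}$ nonzero entries and $A\preceq H\preceq2QA$, compute $A\mathrm e_1,\dots,A\mathrm e_n$ and $A\mathbf 1$ by Lemma 2. Shifting and rounding upward gives integer multiples $\hat c_{ij}$ of $\tau$, and numbers $\hat\gamma_i$, such that
$$c_{ij}\le\hat c_{ij}\le c_{ij}+3\tau,\qquad\gamma_i\le\hat\gamma_i\le\gamma_i+2\tau.$$
The corresponding matrix $\hat A$ of the form (3) satisfies $A\preceq\hat A\preceq A+5n\tau I\preceq2A$.

Apply Fact 2 to the integer weights $\hat c_{ij}/\tau\le2U^7$, and put $H^+=\operatorname{diag}(\hat\gamma)+\tau\tilde L$. This matrix has $n^{1+o(1)}$ nonzero entries and satisfies $A\preceq H^+\preceq QA$. Each of the $O(\log n)$ steps of the chain takes $n^{1+o(1)}$ measurements and $n^{2+o(1)}$ operations.

With the final gain, query the $n$ singletons. By Propositions 3 and 4, $\{i,j\}$ is an edge exactly when $i$ sees $\{j\}$. In that case $\hat b_i(\{j\})/\sigma_{ij}$ estimates $\nu_{ij}$ with relative error at most $\varepsilon$. These queries take $n^{1+o(1)}\log(1/\varepsilon)$ measurements and $n^{2+o(1)}\log(1/\varepsilon)$ operations. No step uses randomness. ∎
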